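# Optimal Calibration of Contrastive Representation Learning with m Negatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration inequalities turn the excess risk of contrastive representation learning (CRL) into a guarantee for retrieval. Li, Wei, Yang and Ying (2026) bound the AUC regret by the square root of the excess risk, and they ask which contrastive loss is best. We settle this question for calibration, up to universal constants. Among all convex losses of the score differences between one positive and $m$ negatives, the best worst-case regret at normalized excess risk $\varepsilon$ is
$$\Theta\big(\varepsilon+\sqrt{\varepsilon/m}\big).$$
The lower bound uses four items and assumes neither smoothness nor monotonicity. InfoNCE and all convex optimized certainty equivalent losses remain at order $\sqrt\varepsilon$ or worse, however many negatives they use. The optimum is attained by a modification of InfoNCE that costs one sort. With the full population of negatives, the same modification gives a linear calibration inequality with sharp constant $1/\tau$. Consequently, the generalization rates $1/\sqrt n+1/m$ and $1/\sqrt n+1/\sqrt m$ for $n$ anchors pass to retrieval without a square root.

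## 1 Introduction

Contrastive representation learning trains a scoring function $s:\mathcal X\times\mathcal Y\to\mathbb R$ to place a positive item $y\sim p_x^+$ above negative items $y'\sim p_x^-$ for each anchor $x$. With $\Delta(x,y,y')=s(x,y')-s(x,y)$ and temperature $\tau>0$, the standard population objective is
$$\mathcal L_{\rm lse}(s)=\mathbb E_x\mathbb E_{y}\,\tau\log\mathbb E_{y'}\exp\big(\Delta(x,y,y')/\tau\big).\tag{1}$$
Retrieval quality is measured by the AUC-type criterion
$$\mathcal E(s)=\mathbb P(\Delta<0)+\tfrac12\mathbb P(\Delta=0).$$
We call $\mathcal E^*-\mathcal E(s)$ the *regret*, where $\mathcal E^*=\sup_s\mathcal E(s)$. Li et al. (2026a, Theorem 3.4) connect the two quantities by
$$\mathcal E^*-\mathcal E(s)\le\sqrt{2\big(\mathcal L_{\rm lse}(s)-\mathcal L_{\rm lse}^*\big)/\tau}.\tag{2}$$

In their theory, the number $m$ of negatives controls how accurately (1) is estimated, and it plays no part in (2). Every upstream error passes through the square root, so a generalization gap of $n^{-1/2}$ certifies a regret of only $n^{-1/4}$. They also propose a large family of losses based on optimized certainty equivalents (OCE), and leave open which member is best. We ask how far (2) can be improved by changing the loss.

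**The first contribution** is a lower bound for all convex losses of the score differences. With $m$ negatives, a normalized excess risk $\varepsilon$ is always compatible with a regret of order $\varepsilon+\sqrt{\varepsilon/m}$. For OCE losses the bound strengthens to $\sqrt\varepsilon$, even with infinitely many negatives. Thus (1) is already optimal within that family, up to a universal factor.

**The second contribution** is a convex loss that attains the general bound. Its calibration improves as negatives are added, and is linear down to the scale $\varepsilon\asymp1/m$. This identifies a second role for negatives: an excess risk $\varepsilon$ can guarantee regret $O(\varepsilon)$ if and only if $m\gtrsim1/\varepsilon$.

### 1.1 Related Work

Square-root AUC regret bounds are known for logistic, exponential and strongly proper losses (Kotłowski et al., 2011; Agarwal, 2014; Gao and Zhou, 2015). For CRL, Li et al. (2026b) improve (2) under a Tsybakov condition on the density ratio. Our bounds need no noise condition. Whiteley (2026) bounds the gap between InfoNCE and its many-negative limit, which concerns the estimation role of $m$.

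Square-root lower bounds were proved for smooth, locally strongly convex surrogates by Frongillo and Waggoner (2021), and for probability estimation with proper losses by Bao and Takatsu (2024). These results do not cover arbitrary convex losses. For finite prediction tasks, linear bounds hold for consistent polyhedral losses (Frongillo and Waggoner, 2021) and for some smooth ones (Cao et al., 2025; Mohri and Zhong, 2026).

The closest construction is the convolutional Fenchel–Young loss of Cao et al. (2025). Our loss applies their infimal convolution to the task of ranking a list of $m+1$ items. Their guarantee compares with predictors that see the whole list, and its constant grows with the size of the task. In CRL each item is scored before the other items are drawn, so that benchmark is generally unattainable. Indeed, Theorem 3.2 rules out a linear bound for every finite $m$.

Balcan et al. (2008) give a linear reduction from AUC to the classification of *pairs*. We use a fractional version of their inequality in the population case. The algorithm for evaluating our loss is due to Blondel et al. (2020).

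## 2 Problem Formulation

A *problem* consists of a law for $x$ and conditional laws $p_x^+\ll p_x^-$. We assume that the $\sigma$-algebra of $\mathcal Y$ is countably generated. In self-supervised CRL, $p_x^-$ is the marginal law of the positive item. For a risk $\mathcal L$, we write $\mathcal L^*$ for its infimum over scoring functions.

### 2.1 Convex contrastive losses

A *convex loss with $m$ negatives* is any convex function $\Psi:\mathbb R^m\to\mathbb R$. Its risk is
$$\mathcal L_\Psi(s)=\mathbb E\,\Psi\big(\Delta(x,y,y_1'),\dots,\Delta(x,y,y_m')\big),$$
where, given $x$, the items $y\sim p_x^+$ and $y_j'\sim p_x^-$ are independent.

Let $\psi:\mathbb R^2\to\mathbb R\cup\{+\infty\}$ be convex. A risk is of *OCE type* if it equals
$$\mathbb E_{x,y}\inf_\mu\mathbb E_{y'}\psi(\Delta,\mu),\qquad\text{or}\qquad \mathcal L_\Psi\ \text{ with }\ \Psi(\Delta)=\inf_\mu\frac1m\sum_{j=1}^m\psi(\Delta_j,\mu).$$
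We require the infimum to be finite whenever $\Delta$ takes finitely many values.

The choice $\psi(t,\mu)=\tau\phi((\ell(t)-\mu)/\tau)+\mu$ gives the family of Li et al. (2026a), for any disutility $\phi$ and any convex pairwise loss $\ell$. This includes (1). The choice $\psi(t,\mu)=\mu-1+e^{-\mu}(1+me^{t/\tau})$ gives InfoNCE.

### 2.2 The calibration modulus

Multiplying a loss by a constant rescales its excess risk, so a comparison of losses needs a unit. The *reference problem* has one anchor and two items, with $p^+=(\frac34,\frac14)$ and $p^-=(\frac12,\frac12)$. Let $V$ be the excess risk of a constant score on this problem. We consider risks with $V<\infty$, that is, risks bounded below on the reference problem.

**Definition 2.1.** The *calibration modulus* of $\mathcal L$ is
$$\omega_{\mathcal L}(\varepsilon)=\sup\big\{\mathcal E^*-\mathcal E(s):\ \mathcal L(s)-\mathcal L^*\le\varepsilon V\big\},$$
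where the supremum is over all problems and scoring functions.

For (1), $V=\tau D_{\rm KL}(p^+\|p^-)<\tau/2$, so (2) gives $\omega(\varepsilon)\le\sqrt\varepsilon$. For a nonnegative loss, $V\le\Psi(0)$. Our lower bounds therefore also hold with $\Psi(0)$ as the unit.

## 3 Optimal Calibration of CRL

**Theorem 3.1.** For every $m\ge1$ and $\varepsilon\in(0,1]$,
$$10^{-4}\big(\varepsilon+\sqrt{\varepsilon/m}\big)\le\inf_\Psi\omega_{\mathcal L_\Psi}(\varepsilon)\le60\big(\varepsilon+\sqrt{\varepsilon/m}\big),$$
where the infimum is over convex losses with $m$ negatives. For each $m$, one loss satisfies the upper bound for all $\varepsilon$.

This follows by combining Theorems 3.2 and 3.3 below.

### 3.1 Lower bounds

**Theorem 3.2.** Let $\varepsilon\in(0,1]$.

(a) Every convex loss with $m$ negatives satisfies $\omega(\varepsilon)\ge\max\{\varepsilon/8,\ \sqrt{\varepsilon/m}/5400\}$.

(b) Every risk of OCE type satisfies $\omega(\varepsilon)\ge\sqrt\varepsilon/3072$.

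Both bounds are witnessed by self-supervised problems with four anchors and four items.

The proof is in Appendix A. It splits a group of equally relevant items into two halves of slightly different relevance, and shows that keeping the halves tied costs little risk.

The dependence on $m$ comes from sampling. If the halves are moved apart by $\pm u$, their random imbalance among the negatives acts like moving the whole group by about $u/\sqrt m$. Convexity forces the loss to pay for that motion. An OCE loss pays for the full motion $u$.

### 3.2 An optimal loss

Let $N=m+1$, with coordinates indexed by $0,\dots,m$. Define
$$\mathcal Z=\Big\{z\in\mathbb R^N:\ z_i=\frac1N\sum_jA_{ij}\ \text{ for some }A=-A^\top\text{ with }|A_{ij}|\le1\Big\},$$
$$\operatorname{lme}(v)=\log\frac1N\sum_ie^{v_i},\qquad M(v)=\min_{z\in\mathcal Z}\operatorname{lme}(v-z).$$
The *pooled InfoNCE loss* is
$$\Psi_m(\Delta)=\tau M(0,\Delta_1/\tau,\dots,\Delta_m/\tau),$$
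and we denote its risk by $\mathcal L_m$. Fixing $z=0$ recovers InfoNCE, up to scale and an additive constant. The slack $z$ makes $M$ depend on a group of nearby scores only through their mean.

**Theorem 3.3.** The loss $\Psi_m$ is convex, nondecreasing and $1$-Lipschitz in $\ell_\infty$, and $V\le3\tau/2$. For every problem and every scoring function,
$$\mathcal E^*-\mathcal E(s)\le32\,\frac{\mathcal L_m(s)-\mathcal L_m^*}{\tau}+47\sqrt{\frac{\mathcal L_m(s)-\mathcal L_m^*}{\tau m}}.$$

The proof is in Appendix B. When scores are well spread, sorting them correctly lowers the risk in proportion to the regret. When they are crowded, we first spread them by an amount $t$ without changing their order. Because of pooling, the second-order cost of spreading is only $t^2/m$.

**Remark 3.4.** A matrix $A$ is optimal in the definition of $M$ exactly when $A_{ij}=1$ for all pairs with $v_i-z_i>v_j-z_j$. The Euclidean projection of $v$ onto $\mathcal Z$ has the same optimality condition. Since $\mathcal Z$ is the permutahedron of $((2i-m)/N)_{i=0}^m$, one sort and one isotonic regression compute the loss in time $O(m\log m)$ (Blondel et al., 2020).

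### 3.3 A linear inequality

The same modification applies to (1). For bounded $s$, let
$$\mathcal L_\infty(s)=\mathbb E_{x,y}\inf_A\ \tau\log\mathbb E_{y'}\exp\Big(\frac{\Delta(x,y,y')}\tau-\mathbb E_{y''\sim p_x^-}A(y',y'')\Big),$$
where $A:\mathcal Y^2\to[-1,1]$ ranges over antisymmetric measurable functions. This risk is convex in $s$. Let $\mathcal L_\infty^*$ be its infimum over bounded scores.

**Theorem 3.5.** For every problem and every bounded scoring function,
$$\mathcal E^*-\mathcal E(s)\le\big(\mathcal L_\infty(s)-\mathcal L_\infty^*\big)/\tau.$$
The constant $1/\tau$ cannot be lowered.

The proof is in Appendix C. Thus a convex population risk can avoid the square root, although by Theorem 3.2(b) no risk of OCE type can.

## 4 Generalization Analysis for Retrieval

Draw $n$ independent positive pairs, and let $\widehat{\mathcal L}_m$ be the average of $\Psi_m$ over them. We use the two sampling schemes of Li et al. (2026a). In supervised CRL, each anchor receives its own $m$ negatives. In self-supervised CRL, all anchors share one independent sample of $m$ negatives.

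**Assumption 4.1.** The class $\mathcal S$ consists of scores bounded by $B$ in absolute value. It contains a $(B/n)$-net of size at most $e^\Lambda$ in the supremum norm.

For their ReLU networks of depth $L$ and widths $d_l$, Lemma A.4 of Li et al. (2026a) gives $\Lambda=\log(1+4Ln)\sum_ld_ld_{l-1}$.

**Theorem 4.2.** Under Assumption 4.1, let $\hat s$ minimize $\widehat{\mathcal L}_m$ over $\mathcal S$ to within $\zeta$. Put $\mathcal A=\inf_{\mathcal S}\mathcal L_m-\mathcal L_m^*$ and $\Lambda_\delta=\Lambda+\log(2/\delta)$. With probability at least $1-\delta$, up to a universal constant,
$$\mathcal E^*-\mathcal E(\hat s)\lesssim\frac{\mathcal A+\zeta}\tau+\frac B\tau\sqrt{\frac{\Lambda_\delta}n}+\begin{cases}1/m&\text{(supervised)},\\ e^{2B/\tau}\sqrt{\Lambda_\delta/m}&\text{(self-supervised)}.\end{cases}$$

The proof is in Appendix D. For comparison, combining (2) with the generalization bounds of Li et al. (2026a) gives $n^{-1/4}+m^{-1/2}$ and $n^{-1/4}+m^{-1/4}$, together with the square roots of the approximation and optimization errors.

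**Remark 4.3.** This is a comparison of how errors transfer to retrieval. The approximation errors of two different losses need not be ordered, and we make no minimax claim. What is optimal is the transfer. By Theorem 3.1, an excess risk of order $n^{-1/2}$ can certify a regret of the same order exactly when $m\gtrsim\sqrt n$.

## 5 Conclusion

The best calibration modulus of a convex contrastive loss with $m$ negatives has order $\varepsilon+\sqrt{\varepsilon/m}$. The log-sum-exp risk is optimal up to a constant within the OCE family, but benefiting from more negatives requires leaving that family. We have not optimized the constants for finite $m$, and we have not tested the pooled loss experimentally.

## A Proof of Theorem 3.2

We use one anchor and four items. Negatives are uniform, and positives have law
$$P_{a,\nu}=\Big(\frac{a(1+\nu)}2,\ \frac{a(1-\nu)}2,\ \frac{1-a}2,\ \frac{1-a}2\Big).$$
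To obtain a self-supervised problem, take four equally likely anchors carrying the cyclic shifts of this law and of the score. The marginal is then uniform, and the excess risk and regret are unchanged.

For a score $h\in\mathbb R^4$,
$$\mathcal E(h)=\tfrac12+\tfrac18\sum_{i<j}(P_i-P_j)\operatorname{sgn}(h_i-h_j).$$
Hence, for $a\ge\frac12$ and $\nu\ge0$, a constant score has regret $(a-\frac12)/2$ under $P_{a,0}$. Any score with $h_1=h_2$ has regret at least $a\nu/8$ under $P_{a,\nu}$.

Let $\rho(\alpha_1,\dots,\alpha_4)$ be the risk conditional on the positive item, when $\Delta$ is uniform on the four listed values. The function $\rho$ is finite, convex and symmetric, and $\mathcal L(h)=\sum_iP_i\,\rho(h-h_i\mathbf 1)$. Define
$$G(\alpha,\beta)=\rho(\alpha,\alpha,\beta,\beta),\qquad f(t)=G(0,t),\qquad R_a(t)=af(-t)+(1-a)f(t).$$
The score $(t,t,0,0)$ has risk $R_a(t)$ for every $\nu$. By convexity and symmetry, averaging the scores of two items with equal probabilities does not increase the risk. So the optimal risk under $P_{a,0}$ is $\inf R_a$. Also $V=f(0)-\inf R_{3/4}$.

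**Lemma A.1.** There is $\kappa\in(0,1]$ such that, for a fair sign $\sigma$ and all $\alpha,\beta,u$,
$$\rho(\alpha+u,\alpha-u,\beta,\beta)\ge\mathbb E\,G(\alpha+\kappa\sigma u,\beta).$$
One can take $\kappa\ge1/\sqrt{3m}$ for a convex loss with $m$ negatives, and $\kappa=1$ for a risk of OCE type.

*Proof.* Write $\Delta_j=b_j(\alpha+\sigma_ju)+(1-b_j)\beta$, with independent fair bits $b_j$ and fair signs $\sigma_j$. Let $\sigma$ be the sign of $X=\sum_j\sigma_j$, with ties broken by a fair coin. By symmetry, $\mathbb E[\sigma_j\mid\sigma]=\kappa\sigma$ with $\kappa=\mathbb E|X|/m$. Since $\mathbb EX^2=m$ and $\mathbb EX^4\le3m^2$, Hölder's inequality gives $\kappa\ge1/\sqrt{3m}$. Now apply Jensen's inequality to $\Psi$, conditionally on $\sigma$ and the bits.

For OCE type, $\inf_\mu\mathbb E\psi(\Delta,\mu)$ is concave in the law of $\Delta$. This proves the population case. In the sample case, condition on the bits and suppose that $k\ge1$ of them equal one, since $k=0$ gives equality. Suppose $k_+$ of these $k$ draws have positive sign. The empirical law is then a mixture of the two empirical laws in which all $k$ signs agree, with weights $k_+/k$ and $1-k_+/k$. Concavity and $\mathbb Ek_+/k=\frac12$ finish the proof. ∎

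*Proof of Theorem 3.2.* The function $a\mapsto f(0)-\inf R_a$ is convex, vanishes at $\frac12$ and equals $V$ at $\frac34$. At $a=\frac12+\frac\varepsilon4$, a constant score therefore has excess risk at most $\varepsilon V$ and regret $\varepsilon/8$. It remains to prove $\omega(\varepsilon)\ge\kappa\sqrt\varepsilon/3072$.

**Step 1: two close minimizers.** Pick $c\in\partial f(0)$. If $c=0$, a constant score is optimal under $P_{3/4,0}$ and has regret $1/8$, which suffices. Otherwise replace $\rho$ by $\rho(\cdot/c)$. This rescales scores and preserves $V$, Lemma A.1 and ties. Our regret bounds use only ties, so we may assume $1\in\partial f(0)$.

Let $a\in[\frac7{12},\frac23]$. For $t<0$ we have $R_a(t)\ge f(0)+(1-2a)t>f(0)$. For $t\ge0$,
$$R_a(t)=\tfrac{4a}3R_{3/4}(t)+\big(1-\tfrac{4a}3\big)f(t)\ge f(0)-\tfrac89V+\tfrac19t.$$
Thus $R_a$ has a minimizer in $[0,8V]$. If zero is a minimizer for some such $a$, an optimal score has regret at least $1/24$, which again suffices. So assume that all these minimizers are positive.

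Put $k=\lceil\varepsilon^{-1/2}\rceil\le2\varepsilon^{-1/2}$ and $\eta=1/(12k)$. Choose a minimizer at each of the points $\frac7{12}+i\eta$, for $0\le i\le k$. By telescoping, two consecutive points $a_-<a_+$ have minimizers satisfying
$$t_+-t_-\le8V/k.$$

**Step 2: subgradients.** Fix $\iota\in\{-,+\}$. By optimality, there are $\beta_\iota\in\partial f(-t_\iota)$ and $\gamma_\iota\in\partial f(t_\iota)$ with
$$a_\iota\beta_\iota=(1-a_\iota)\gamma_\iota.$$
Monotonicity of $\partial f$ gives $\beta_\iota\le1\le\gamma_\iota$. Since $a_\iota\le\frac23$, it follows that $\frac12\le\beta_\iota\le1\le\gamma_\iota\le2$.

By the subdifferential chain rule, there is $\alpha_\iota$ with $(\alpha_\iota,\beta_\iota)\in\partial G(0,-t_\iota)$. Set $S_\iota=\alpha_\iota+\beta_\iota$. The subgradient inequality at $(-t_\iota,0)$, together with the symmetry of $G$, gives $\alpha_\iota\ge\beta_\iota$. At $(t_\iota,0)$ it gives
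$$S_\iota t_\iota\le f(t_\iota)-f(-t_\iota)\le2\gamma_\iota t_\iota.$$
Hence $1\le S_\iota\le4$.

**Step 3: the problem.** Put $w_\iota=\beta_\iota+\gamma_\iota\in[\frac32,3]$, $\bar S=(S_++S_-)/2$ and $\kappa'=\kappa/3$. Define
$$a=\frac{a_+w_++a_-w_-}{w_++w_-},\qquad\lambda=\frac{\eta\,w_+w_-}{w_++w_-},\qquad\nu=\frac{\kappa'\lambda}{a\bar S}.$$
Then $\frac34\eta\le\lambda\le\frac32\eta$, $\nu\le\eta$ and $a\nu\ge\kappa\eta/16$. Identifying $\iota$ with $\pm1$, we also have
$$(1-a)\gamma_\iota-a\beta_\iota=(a_\iota-a)w_\iota=\iota\lambda.\tag{3}$$

**Step 4: its optimal risk.** Under $P_{a,\nu}$ it suffices to consider scores $h=(t+u,t-u,0,0)$. Let $\sigma_0$ be a sign with mean $\nu$, independent of the fair sign $\sigma$. Lemma A.1 gives
$$\mathcal L(h)\ge a\,\mathbb E\,G(\kappa\sigma u-\sigma_0u,\,-t-\sigma_0u)+(1-a)\,\mathbb Ef(t+\kappa\sigma u).$$
Introduce a third sign $\iota$ with conditional law
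$$\mathbb P(\iota\mid\sigma_0,\sigma)=\frac12\Big[1+\iota\Big(\frac\sigma3+\kappa'\,\frac{\sigma_0-\nu}{1-\nu^2}\Big)\Big].$$
This is a valid law because $\nu\le\frac12$. The sign $\iota$ is fair, and
$$\mathbb E[\kappa\sigma\mid\iota]=\kappa'\iota,\qquad\mathbb E[\sigma_0\mid\iota]=\nu+\kappa'\iota.$$
Write $T_\iota=t+\kappa'\iota u$. Apply Jensen's inequality given $\iota$, and then use the subgradients of Step 2 together with (3):
$$\begin{aligned}\mathcal L(h)&\ge\mathbb E\big[aG(-\nu u,-T_\iota-\nu u)+(1-a)f(T_\iota)\big]\\&\ge\mathbb E\big[R_a(t_\iota)-a\nu uS_\iota+\iota\lambda(T_\iota-t_\iota)\big]\\&=\tfrac12\big(R_a(t_+)+R_a(t_-)\big)-\tfrac\lambda2(t_+-t_-).\end{aligned}$$
In the last line, $t$ cancels because $\iota$ is fair, and $u$ cancels by the choice of $\nu$. The right side is therefore a lower bound on $\mathcal L^*$.

The better of the two scores $(t_\pm,t_\pm,0,0)$ has excess risk at most
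$$\tfrac34\eta\cdot8V/k=V/(2k^2)\le\varepsilon V.$$
It ties items 1 and 2, so its regret is at least $a\nu/8\ge\kappa/(1536k)\ge\kappa\sqrt\varepsilon/3072$. ∎

## B Proof of Theorem 3.3

By rescaling scores, we take $\tau=1$ in this appendix and the next.

### B.1 Properties of the loss

**Lemma B.1.**

(i) $M$ is convex, symmetric and nondecreasing. Moreover $M(0)=0$, $M(v+c\mathbf 1)=M(v)+c$, and $\operatorname{lme}-1\le M\le\operatorname{lme}$.

(ii) $M(v+g)+M(v-g)-2M(v)\le\|g\|_\infty^2$.

(iii) Suppose $\max_{i,j\in C}|v_i-v_j|\le|C|/N$. Then replacing the coordinates in $C$ by their mean leaves $M(v)$ unchanged.

*Proof.* The set $\mathcal Z$ is convex, compact and invariant under permutations, and it contains zero. Its elements have sum zero and entries in $[-1,1]$. These facts give (i).

For (ii), use an optimal $z$ for $v$ at all three points. The second derivative of $\operatorname{lme}$ in direction $g$ is a variance of the entries of $g$, so it is at most $\|g\|_\infty^2$.

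For (iii), let $\bar v$ be the averaged vector. Symmetry and convexity give $M(\bar v)\le M(v)$. Conversely, take an optimal matrix $A$ for $\bar v$ and average it over permutations of $C$. It remains optimal and now vanishes on $C\times C$. Replace those entries by $N(v_i-v_j)/|C|\in[-1,1]$. This adds $v-\bar v$ to $z$, so $M(v)\le M(\bar v)$. ∎

Part (i) shows that $\Psi_m$ is convex, nondecreasing and $1$-Lipschitz. If $v_0$ is the positive score and $v_1,\dots,v_m$ are the negative scores, the loss equals $M(v)-v_0$.

On the reference problem, $p^+\le\frac32p^-$. When all $N$ items are drawn from $p^-$, exchangeability shows that $e^{v_0-\operatorname{lme}(v)}$ has mean one. Jensen's inequality thus gives $\mathbb E[v_0-\operatorname{lme}(v)]\le\log\frac32$ on the reference problem. Hence $V\le1+\log\frac32<\frac32$.

### B.2 Reduction to one anchor

Fix an anchor and write $P=p_x^+$, $Q=p_x^-$ and $h=s(x,\cdot)$. Let $L(h)$ be the conditional risk and $L^*$ its infimum. We show that it suffices to prove the theorem for one anchor and for $h$ with finitely many values.

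Round $h$ down to multiples of $2^{-k}$ and clip it to $[-k,k]$. The sign of each score difference is eventually preserved, so the AUC converges. Lemma B.1(i) gives
$$-1-\log N\le\Psi_m(\Delta)\le\max_j(\Delta_j)_+\le\Psi_m(\Delta)+1+\log N.$$
Rounding and clipping increase $(\Delta_j)_+$ by at most one. So the risks converge by dominated convergence whenever $L(h)<\infty$.

Next enumerate as $h_1,h_2,\dots$ the rational simple functions on a countable algebra generating the $\sigma$-algebra of $\mathcal Y$. Every bounded function is a bounded $Q$-almost sure limit of such functions, so $L^*=\inf_iL(h_i)$ for every anchor. Choose the best of the first $k$ functions at each anchor and let $k\to\infty$. This shows $\mathcal L_m^*=\mathbb E_xL^*$. The claimed bound is concave in the excess risk, so it can be averaged over anchors.

From now on $h$ has finitely many values, and $\epsilon>0$ is any upper bound on $L(h)-L^*$. Attach an independent uniform variable $\xi\in[0,1]$ to each sampled item. By Jensen's inequality, bounded scores that depend on $(y,\xi)$ also have risk at least $L^*$.

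Define the randomized rank
$$U=Q(h<h(y))+\xi\,Q(h=h(y)).$$
It is uniform under $Q$, and $\mathbb E_PU=\mathcal E(h)$. Almost surely under both $P$ and $Q$, we have $h=H(U)$ for a nondecreasing step function $H$.

Let $U^*$ be the randomized rank of $dP/dQ$, and put
$$D(u)=P(U^*>u)-P(U>u).$$
This function is continuous and vanishes at $0$ and $1$. The Neyman–Pearson lemma gives $0\le D\le1$ and $\mathbb E_PU^*=\mathcal E^*$. Hence
$$\mathcal E^*-\mathcal E(h)=\int_0^1D(u)\,du.\tag{4}$$

### B.3 Sorting and spreading

**Lemma B.2 (Sorting).** For every bounded nondecreasing $K:[0,1]\to\mathbb R$,
$$L(K(U))-L^*\ge\frac12\int_0^1D(u)(1-u^m)\,dK(u).$$

*Proof.* The scores $K(U)$ and $K(U^*)$ have the same law under $Q$. With independent uniform variables $U_1,\dots,U_m$, set
$$\Gamma(u)=K(u)-\mathbb E\,M\big(K(u),K(U_1),\dots,K(U_m)\big).$$
Fix $u<u'$, and write $c=K(u)$ and $d=K(u')-K(u)$. Raising the first argument of $M$ from $c$ to $c+d$ raises $M$ by at most $d$.

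Suppose that some other argument satisfies $v_j\ge c+d$. Then $(c+d,v_j)$ is a convex combination of $(c+\frac d2,v_j+\frac d2)$ and its transposition. By Lemma B.1(i), the increase in $M$ is then at most $d/2$. This case has probability at least $1-(u')^m$, so
$$\Gamma(u')-\Gamma(u)\ge\tfrac12\big(1-(u')^m\big)\big(K(u')-K(u)\big).$$
Integration by parts gives
$$L(K(U))-L(K(U^*))=\mathbb E_P\Gamma(U^*)-\mathbb E_P\Gamma(U)=\int_0^1D\,d\Gamma.$$
Compare Riemann–Stieltjes sums, and use $L(K(U^*))\ge L^*$. ∎

**Lemma B.3 (Spreading).** There is a bounded function $K$ with $K(u)-u/8$ nondecreasing such that $K_t=(1-t)H+tK$ satisfies
$$L(K_t(U))-L^*\le2\epsilon+\frac{t^2}{4m}\qquad(0\le t\le1).$$

*Proof.* Let $\theta=1/8$. For an interval $I$, let $b_I$ be the mean of $H(u)-\theta u$ on $I$. Start with the intervals on which $H$ is constant. Whenever an interval $I$ and its right neighbor $I'$ have $b_I>b_{I'}$, merge them. This is the pool-adjacent-violators procedure.

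Throughout the procedure,
$$b_I+\theta\inf I\le H\le b_I+\theta\sup I\quad\text{on }I.\tag{5}$$
Indeed, (5) holds initially. After a merge, the new mean lies in $[b_{I'},b_I]$. Since $H$ is nondecreasing, the lower bound is inherited from $I$ and the upper bound from $I'$.

On each final interval, set $K(u)=b_I+\theta u$ and $g=K-H$. Then $K(u)-\theta u$ is nondecreasing. On a final interval $I$ of length $q$, the definition of $b_I$ and (5) give
$$\int_Ig=0,\qquad|g|\le\theta q.$$
Both $H$ and $K$ are nondecreasing and vary by at most $\theta q$ on $I$. So $H$ and $H\pm tg$ vary by at most $2\theta q=q/4$ on $I$.

Let $U_0$ be the rank of the positive and $U_1,\dots,U_m$ the ranks of the negatives. Put $C_I=\{j\ge0:U_j\in I\}$. Call $I$ *good* if it contains at least $mq/2$ negatives. In that case $|C_I|/N\ge q/4$, so Lemma B.1(iii) applies to $C_I$ for all three scores $H$ and $H\pm tg$.

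Let $\bar g$ be the vector $(g(U_j))_{j=0}^m$ after averaging within each good $C_I$. Pooling these groups one at a time and then applying Lemma B.1(ii) gives
$$L\big((H+tg)(U)\big)+L\big((H-tg)(U)\big)-2L(h)\le t^2\,\mathbb E\|\bar g\|_\infty^2.\tag{6}$$
We bound $\|\bar g\|_\infty^2$ by $\sum_I\max_{j\in C_I}\bar g_j^2$, and treat one interval at a time.

By Chebyshev's inequality, $I$ fails to be good with probability at most $4/(mq)$. This event contributes at most $4\theta^2q/m$.

For the good event, let $X_I=\sum_{j\ge1}g(U_j)\mathbb I[U_j\in I]$. Its summands are independent and centered, so $\mathbb EX_I^2\le m\theta^2q^3$. When $I$ is good, $|C_I|\ge\max\{1,mq/2\}$. The squared average of $g$ over $C_I$ is then at most
$$\frac{2\theta^2q^2+2X_I^2}{|C_I|^2}\le\frac{4\theta^2q}m+\frac{8X_I^2}{m^2q^2},$$
where the first term accounts for the positive item. This contributes at most $12\theta^2q/m$ in expectation.

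The lengths sum to one, so $\mathbb E\|\bar g\|_\infty^2\le16\theta^2/m=1/(4m)$. Insert this in (6), and use $L((H-tg)(U))\ge L^*$. ∎

The weight $1-u^m$ in Lemma B.2 vanishes at the top of the ranking. The next lemma handles that region.

**Lemma B.4.** For $0<u<1$, $\ D(u)\le12\sqrt{\epsilon/(1-u^m)}$.

*Proof.* Put $\beta=1-u^m$. Since $D\le1$, we may assume $\epsilon\le\beta$. Let $J_t=H+t\,\mathbb I_{(u,1]}$ and $\chi_j=\mathbb I[U_j>u]$. Let $v=(H(U_j))_j$, let $z$ be its optimal slack, and let $\pi$ be the softmax of $v-z$.

Keep this slack for the score $J_t$ and use $\log x\le x-1$. For every real $t$,
$$-\epsilon\le L(J_t(U))-L(h)\le\mathbb E\log\sum_j\pi_je^{t(\chi_j-\chi_0)}\le a(e^t-1)+b(e^{-t}-1),$$
where
$$a=\mathbb E\sum_j\pi_j\mathbb I[\chi_j>\chi_0],\qquad b=\mathbb E\sum_j\pi_j\mathbb I[\chi_j<\chi_0].$$
The sum defining $a$ vanishes unless some negative has rank above $u$, so $a\le\beta$. Also,
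$$a(e^t-1)+b(e^{-t}-1)=\big(\sqrt a\,e^{t/2}-\sqrt b\,e^{-t/2}\big)^2-\big(\sqrt a-\sqrt b\big)^2.$$
Taking the infimum over $t$ shows $|\sqrt a-\sqrt b|\le\sqrt\epsilon$. At $t=\sqrt{\epsilon/\beta}\le1$ we therefore have
$$L(J_t(U))-L^*\le\epsilon+\big(2\sqrt\beta\sinh(t/2)+\sqrt\epsilon\big)^2\le6\epsilon.$$
By Lemma B.2, the left side is at least $t\beta D(u)/2$. ∎

*Proof of Theorem 3.3.* The function $K_t$ of Lemma B.3 satisfies $dK_t\ge(t/8)\,du$. Lemmas B.2 and B.3, with $t=\min\{1,\sqrt{8m\epsilon}\}$, give
$$\int_0^1D(u)(1-u^m)\,du\le\frac{32\epsilon}t+\frac{4t}m\le32\epsilon+23\sqrt{\epsilon/m}.$$
Lemma B.4 gives
$$\int_0^1D(u)u^m\,du\le12\sqrt\epsilon\int_0^1\frac{u^{m-1}}{\sqrt{1-u^m}}\,du=\frac{24\sqrt\epsilon}m.$$
Add the two bounds, apply (4), and let $\epsilon$ decrease to $L(h)-L^*$. ∎

## C Proof of Theorem 3.5

For one anchor the risk is
$$L(h)=\inf_A\log\mathbb E_Qe^{h-z}-\mathbb E_Ph,\qquad z(y)=\mathbb E_{y'\sim Q}A(y,y').$$
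Since $|z|\le1$, this risk is continuous under bounded almost sure convergence. The reduction of Section B.2 therefore applies. So let $h$ take values $h_1<\dots<h_k$ on sets $Y_i$ of positive $Q$-mass $q_i$.

**The optimal slack.** By Jensen's inequality, we may take $A$ constant on each $Y_i\times Y_j$. A minimizer then exists by compactness. Put $w=h-z$.

If $w_i>w_j$, then $A_{ij}=1$, because otherwise increasing $A_{ij}$ would lower the objective. In this case, for each index $l$, either $w_l<w_i$ and $A_{il}=1$, or $w_l>w_j$ and $A_{jl}=-1$. Thus $w_i>w_j$ implies $z_i\ge z_j$. It follows that $z_1\le\dots\le z_k$, since $h_i>h_j$ and $z_i<z_j$ would give $w_i>w_j$.

Let $R(y)=\mathbb E_{y'\sim Q}\operatorname{sgn}(h(y)-h(y'))$, and define $R^*$ in the same way from $r=dP/dQ$. Then $\mathbb E_PR=2\mathcal E(h)-1$ and $\mathbb E_PR^*=2\mathcal E^*-1$. The function $R^*$ is a feasible slack for the score $w+R^*$, so
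$$L(h)-L^*\ge L(h)-L(w+R^*)\ge\mathbb E_PR^*-\mathbb E_Pz.$$
The claimed inequality now follows once we show
$$2\,\mathbb E_Pz\le\mathbb E_PR+\mathbb E_PR^*.\tag{7}$$

**Proof of (7).** This is a fractional form of the bound of Balcan et al. (2008). By the layer-cake formula, it suffices to show $2\mathbb E_Q[\mathbb I_Sz]\le\mathbb E_Q[\mathbb I_S(R+R^*)]$ for every set $S=\{r>c\}$.

Let $(p_i)$ be the isotonic regression of $(Q(S\mid Y_i))_i$ with weights $q_i$. It is nondecreasing and is obtained by averaging over consecutive blocks. Consider the pairs in $S\times S^c$. Let $c_+$, $c_-$ and $c_0$ be the $Q\otimes Q$-masses of those whose first member lies in a higher block, a lower block and the same block, respectively.

Isotonic regression is the projection onto the cone of nondecreasing vectors, and $z$ belongs to that cone. Hence
$$\mathbb E_Q[\mathbb I_Sz]\le\sum_iq_ip_iz_i=\sum_{i>j}q_iq_j(p_i-p_j)A_{ij}\le\sum_{i>j}q_iq_j(p_i-p_j)=c_+-c_-.$$
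By antisymmetry, pairs in $S\times S$ contribute nothing to the next two expectations, so
$$\mathbb E_Q[\mathbb I_SR]\ge c_+-c_--c_0,\qquad\mathbb E_Q[\mathbb I_SR^*]=c_++c_-+c_0.$$
Their sum is at least $2c_+$, which proves (7).

**Sharpness.** Take $Q=(\frac12,\frac12)$ and $P=(\frac12+\delta,\frac12-\delta)$. Every feasible slack has $\mathbb E_Pz\le\delta$. Every $w$ satisfies
$$\log\mathbb E_Qe^w-\mathbb E_Pw\ge-D_{\rm KL}(P\|Q)\ge-4\delta^2.$$
Hence $L^*\ge-\delta-4\delta^2$. Scores that order the two items wrongly have regret $\delta$, and their risk tends to $L(0)=0$ as they tend to zero. Letting $\delta\to0$ shows that the constant is sharp. ∎

## D Proof of Theorem 4.2

In both sampling schemes, $\mathbb E\widehat{\mathcal L}_m(s)=\mathcal L_m(s)$. Since $\Psi_m(0)=0$ and $\Psi_m$ is $1$-Lipschitz, the loss lies in $[-2B,2B]$. Passing to the net changes it by at most $2B/n$.

In the supervised scheme, Hoeffding's inequality and a union bound give, with probability at least $1-\delta$,
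$$\sup_{\mathcal S}|\widehat{\mathcal L}_m-\mathcal L_m|\lesssim B\sqrt{\Lambda_\delta/n}.$$

In the self-supervised scheme, replacing a positive pair changes $\widehat{\mathcal L}_m$ by at most $4B/n$. To handle a shared negative, let $v,v'\in[-B/\tau,B/\tau]^N$ differ only in coordinate $j$, and let $z$ be optimal for $v$. Then
$$M(v')-M(v)\le\log\Big(1+\frac{e^{v_j'-z_j}}{\sum_ie^{v_i-z_i}}\Big)\le\frac{e^{2B/\tau+2}}N.$$
The same bound holds with $v$ and $v'$ exchanged. McDiarmid's inequality and a union bound give, with probability at least $1-\delta$,
$$\sup_{\mathcal S}|\widehat{\mathcal L}_m-\mathcal L_m|\lesssim B\sqrt{\Lambda_\delta/n}+\tau e^{2B/\tau}\sqrt{\Lambda_\delta/m}.$$

In either case,
$$\mathcal L_m(\hat s)-\mathcal L_m^*\le\mathcal A+\zeta+2\sup_{\mathcal S}|\widehat{\mathcal L}_m-\mathcal L_m|.$$
The result follows from Theorem 3.3 and the inequality $2\sqrt{\epsilon/m}\le\epsilon+1/m$. ∎
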